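# A short proof of the strong consistency of a deconvolution estimator of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Trang and Phuong on the pointwise almost sure convergence of a deconvolution estimator of a distribution function. As in their theorem, the target has a density, and the known error distribution is ordinary smooth or supersmooth, with a Hölder-type condition at the origin on the modulus of its characteristic function. One identity and one moment bound cover both kinds of error. The proof also removes their integrability condition on the target and allows a wider range of cut-off parameters.

**Keywords** Deconvolution, Distribution function, Almost sure convergence, Sine integral, Moment inequality.

**AMS 2010 subject classifications** 62G05, 62G20.

## 1. Introduction

In deconvolution problems, a random variable $X$ is seen only through

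$$Y=X+\varepsilon, \tag{1}$$

where the error $\varepsilon$ is independent of $X$. Both $X$ and $\varepsilon$ have densities, and only that of $\varepsilon$ is known. The data are $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where $(X_j,\varepsilon_j)_{j\ge1}$ are independent copies of $(X,\varepsilon)$. When the characteristic function $\phi_\varepsilon$ of the error has no real zeros, $F_X(x):=\mathbb P(X\le x)$ can be estimated by

$$\widehat F_{X;T}(x):=\frac12-\frac1\pi\int_0^T\frac1t\,\Im\left\{\frac{\frac1n\sum_{j=1}^n \mathrm e^{\mathrm it(Y_j-x)}}{\phi_\varepsilon(t)}\right\}\mathrm dt, \tag{2}$$

with a cut-off $T$ depending on $n$. Dattner et al. [1] obtained mean squared error and deviation bounds for (2) over Sobolev classes when the error is ordinary smooth. Dattner and Reiser [2] bounded the mean squared error in the supersmooth case. Mynbaev et al. [4] proved convergence in probability, at continuity points of an arbitrary $F_X$, for a related estimator with a second truncation parameter.

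Trang and Phuong [7, Theorem 1] proved that $\widehat F_{X;T}(x)\to F_X(x)$ almost surely, under conditions recalled in Section 2. Their proof has four parts:

1. a bias estimate from the Gil-Pelaez inversion formula [3];
2. a deterministic bound on the summands, based on a series expansion of $|\phi_\varepsilon|^{-2}$ near zero;
3. a variance estimate through a double Fourier integral;
4. an application of Bernstein's inequality, carried out separately for the two kinds of error.

The proof below needs none of these. We write each summand as its error-free counterpart, which is a bounded sine integral, plus a centred remainder. The local assumption on $\phi_\varepsilon$ is a bound on the variance of $\mathrm e^{\mathrm it\varepsilon}$, and it makes the remainder absolutely integrable at $t=0$. A single estimate then shows that the estimator exists, identifies its mean and controls its moments.

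The ingredients have precedents. That a deconvolution estimator has the error-free estimator as its conditional mean is familiar from the kernel method of Stefanski and Carroll [5]. Our passage to the limit in the sine integral is the classical argument behind [3], and the bias is treated in a similar spirit in [4]. Summing even moments is Cantelli's method for the strong law of large numbers; Thiam [6], for example, uses it in deconvolution regression. The contribution here is to use the error-free decomposition to remove the singularity at $t=0$, after which these elementary tools suffice.

## 2. The main result

For a random variable $U$, write $\phi_U(t):=\mathbb E\,\mathrm e^{\mathrm itU}$ and $\|U\|_q:=(\mathbb E|U|^q)^{1/q}$. The symbol $\Im$ denotes the imaginary part. The sine integral

$$\operatorname{Si}(u):=\int_0^u\frac{\sin s}{s}\,\mathrm ds$$

is continuous and tends to $\pm\pi/2$ as $u\to\pm\infty$. In particular, it is bounded.

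The assumptions on the error are those of [7].

**(A1)** For some $K,\xi,A>0$, we have $|\phi_\varepsilon(t)|\ge1-K|t|^\xi$ whenever $|t|\le A$.

**(A2)** For some $c_1,c_2>0$ and $\alpha>1$, we have $c_1(1+|t|)^{-\alpha}\le|\phi_\varepsilon(t)|\le c_2(1+|t|)^{-\alpha}$ on $\mathbb R$.

**(A3)** For some $d_1,d_2,d,\beta>0$, we have $d_1\mathrm e^{-d|t|^\beta}\le|\phi_\varepsilon(t)|\le d_2\mathrm e^{-d|t|^\beta}$ on $\mathbb R$.

Errors satisfying (A2) are called ordinary smooth, and those satisfying (A3) supersmooth. The Laplace and normal laws are respective examples, and both satisfy (A1) with $\xi=2$.

**Theorem 1**
*In model (1), let $X$ have a density and let (A1) hold. Suppose that either*

*(a) (A2) holds and $T=kn^a$, where $k>0$ and $0<a<1/(2\alpha)$; or*

*(b) (A3) holds and $T=(b\ln n)^{1/\beta}$, where $0<b<1/(2d)$.*

*Then, for each $x\in\mathbb R$, $\widehat F_{X;T}(x)\to F_X(x)$ almost surely as $n\to\infty$.*

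This contains Theorem 1 of [7]. That theorem has the smaller ranges $a<1/(4\alpha-1)$ and $b<1/(6d)$, and also assumes that $\int_R^\infty t^{-1}|\phi_X(t)|\,\mathrm dt<\infty$ for some $R>0$.

We use one standard lemma, a crude form of the Marcinkiewicz–Zygmund inequality, and include its proof.

**Lemma 1**
*Let $p$ be a positive integer, and let $V_1,\dots,V_n$ be i.i.d. real random variables with $\mathbb EV_1=0$ and $\mathbb EV_1^{2p}<\infty$. Then*

$$\mathbb E\Big(\frac1n\sum_{j=1}^nV_j\Big)^{2p}\le\frac{p^{2p}}{n^p}\,\mathbb EV_1^{2p}.$$

*Proof*
Expand $\mathbb E(\sum_jV_j)^{2p}$. Each term $\mathbb E(V_{j_1}\cdots V_{j_{2p}})$ is at most $\mathbb EV_1^{2p}$ by Hölder's inequality, and it vanishes if some index occurs exactly once. Every other tuple has at most $p$ distinct indices. It can therefore be formed by choosing a list of $p$ indices, repetitions allowed, and then taking each of its $2p$ entries from that list. So there are at most $n^pp^{2p}$ nonzero terms. Divide by $n^{2p}$. □

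*Proof of Theorem 1*
Fix $x$, and take $n$ large enough that $T\ge A$. Put $\gamma:=a\alpha$ in case (a) and $\gamma:=bd$ in case (b). In either case $0<\gamma<1/2$, and the lower bound on $|\phi_\varepsilon|$ gives a constant $C$, independent of $n$, such that

$$\frac1{|\phi_\varepsilon(t)|}\le Cn^\gamma\qquad(0\le t\le T). \tag{3}$$

Fix a positive integer $p$ with $p(1-2\gamma)>1$.

*The decomposition.* The estimator is $\frac12-\frac1{\pi n}\sum_{j=1}^nU_{j,T}$, where $U_{1,T},\dots,U_{n,T}$ are independent copies of

$$U_T:=\int_0^T\Im\left\{\frac{\mathrm e^{\mathrm it(X-x)}\,\mathrm e^{\mathrm it\varepsilon}}{t\,\phi_\varepsilon(t)}\right\}\mathrm dt.$$

Set $D(t):=\mathrm e^{\mathrm it\varepsilon}-\phi_\varepsilon(t)$. Substituting $\mathrm e^{\mathrm it\varepsilon}=\phi_\varepsilon(t)+D(t)$ gives

$$U_T=\operatorname{Si}\big(T(X-x)\big)+\int_0^T\Im\left\{\frac{\mathrm e^{\mathrm it(X-x)}\,D(t)}{t\,\phi_\varepsilon(t)}\right\}\mathrm dt. \tag{4}$$

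We have $|D(t)|\le2$ for all $t$. For $0\le t\le A$, (A1) gives

$$\mathbb E|D(t)|^2=1-|\phi_\varepsilon(t)|^2\le2Kt^\xi,$$

and hence $\|D(t)\|_{2p}\le2(Kt^\xi)^{1/(2p)}$. By (3) and Minkowski's integral inequality,

$$\left\|\int_0^T\frac{|D(t)|}{t\,|\phi_\varepsilon(t)|}\,\mathrm dt\right\|_{2p}\le2Cn^\gamma\left(\int_0^A\frac{(Kt^\xi)^{1/(2p)}}{t}\,\mathrm dt+\int_A^T\frac{\mathrm dt}t\right)=O(n^\gamma\ln n). \tag{5}$$

In particular, the integral in (4) converges absolutely almost surely, and so do those defining $U_T$ and $\widehat F_{X;T}(x)$.

*The mean.* The variable $D(t)$ is centred and independent of $X$. By Fubini's theorem, which (5) justifies, the integral in (4) has mean zero. Since $T\to\infty$ and $\mathbb P(X=x)=0$, bounded convergence yields

$$\mathbb E\widehat F_{X;T}(x)=\frac12-\frac1\pi\,\mathbb E\operatorname{Si}\big(T(X-x)\big)\longrightarrow\frac12-\frac{\mathbb P(X>x)-\mathbb P(X<x)}2=F_X(x). \tag{6}$$

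*The fluctuation.* As $\operatorname{Si}$ is bounded, (4) and (5) give $\|U_T-\mathbb EU_T\|_{2p}=O(n^\gamma\ln n)$. Lemma 1, applied to $V_j=U_{j,T}-\mathbb EU_T$, then shows that

$$\mathbb E\big|\widehat F_{X;T}(x)-\mathbb E\widehat F_{X;T}(x)\big|^{2p}=O\big(n^{-p(1-2\gamma)}(\ln n)^{2p}\big). \tag{7}$$

This is summable in $n$ by the choice of $p$. Thus the series $\sum_n|\widehat F_{X;T}(x)-\mathbb E\widehat F_{X;T}(x)|^{2p}$ has finite expectation, so it is finite almost surely and its terms tend to zero. Together with (6), this proves the theorem. □

## 3. Numerical example

Simulations of (2) are reported in [7, Section 3]. Here we only evaluate the exponents in (7) for the cut-offs used there.

- For Laplace errors, $\alpha=2$ and $T=1.25\,n^{1/8}$. Then $\gamma=1/4$, and $p=3$ gives the bound $O(n^{-3/2}(\ln n)^6)$.
- For normal errors, $\beta=2$ and $b=17/(120d)$. Then $\gamma=17/120$, and $p=2$ gives the bound $O(n^{-43/30}(\ln n)^4)$.

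These values of $p$ suffice throughout the ranges of [7]. In case (a) of that paper, $\gamma<\alpha/(4\alpha-1)<1/3$, so the sixth moment is enough. In case (b), $\gamma<1/6$, so the fourth moment is enough.
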